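# Budget-Feasible Mechanism Design with Predictions of Bounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amanatidis et al. (2025) introduced predictions to budget-feasible procurement. They asked which other predictions help, what the optimal consistency–robustness frontier is under random arrivals, and whether predictions yield a constant online guarantee for subadditive valuations. We study all types of prediction at once, restricting only their length.

For additive valuations in large markets, we determine the online frontier exactly. With $R$ bits per agent, the optimal consistency is $1-D(R)$, where
$$D(R)=\sup_{z>1}\frac{\log_2 z-R}{\log_2\left(1+(z-1)e^z\right)},$$
and it is achievable together with the optimal robustness $1-1/e$. For XOS and subadditive valuations with $n$ agents, constant consistency is possible online if and only if the prediction has $\Omega(n)$ bits, even when the optimal value is known.

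Offline, short predictions are much more powerful. For XOS valuations in large markets, if the prediction may depend on a public random seed, then $L\ge1$ bits *in total* achieve consistency $1-1/2^{L+1}$, and no mechanism exceeds $1-1/(2^{L+1}+2)$. Without a seed, and in markets of any size, the optimal value and $O(\log(1/\varepsilon))$ further bits let a deterministic mechanism recover a $1-\varepsilon$ fraction of the XOS optimum, less the value of one agent. We do not restrict running time.

## 1 Introduction

In the procurement model of Singer (2010), a buyer with a fixed budget hires agents whose costs are private. Truthfulness forces her to pay more than cost, so she obtains less value than a buyer who knows the costs. For additive valuations, the best achievable fraction of the optimum is $1/2$ in general (Chen et al., 2011; Gravin et al., 2020). It is $1-1/e$ in *large markets*, where each agent contributes a negligible part of the optimum (Anari et al., 2014).

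Amanatidis et al. (2025) asked whether predictions help this buyer. They design random-order mechanisms that receive an estimate of the optimal value, and evaluate them by their guarantees for a correct prediction (*consistency*) and an incorrect one (*robustness*). They also show that offline, even a predicted optimal set cannot raise consistency above $1/2$. They close with three questions. What do other predictions achieve? Can predictions give a constant online guarantee for subadditive valuations? What is the optimal consistency–robustness frontier in the random-order model?

A lower bound for one type of prediction leaves open that another type does better. We therefore let the designer choose *any* function of the instance as the prediction and charge only for its length. This gives tight bounds, and it shows that a bit of prediction is worth far more offline than online.

**Our Contribution.** Guarantees are stated as fractions of the optimum. Large-market guarantees hold up to an arbitrarily small loss. All our mechanisms are universally truthful, individually rational and budget-feasible for every prediction.

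- In Section 3 we give a random-order mechanism for additive valuations in large markets. With $R$ bits per agent, it is $(1-D(R))$-consistent and $(1-1/e)$-robust. Section 6 shows that both numbers are optimal, so this is the exact frontier for every $R$. Since $D(0)=1/e$, predictions of $o(n)$ bits give no improvement in this setting. The same curve gives the optimal large-market consistency for known submodular or XOS valuations when an optimal set is also predicted.

- In Section 4 we turn to offline mechanisms for XOS valuations in large markets, with a public random seed. Here $L$ bits give consistency $1-2^{-L-1}$, however many agents there are. The loss $2^{-L-1}$ is optimal up to a factor $1+2^{-L}$. One bit gives $3/4$, which no online mechanism reaches with $n/4$ bits. As $L$ grows, consistency and robustness can approach $1$ and $1-1/e$ simultaneously.

- In Section 5 we remove both the seed and the large-market assumption. We add $O(\log(1/\varepsilon))$ bits to the predicted optimal value for XOS valuations, or $O(\log n)$ bits for subadditive ones. A deterministic offline mechanism then loses at most the value of one agent, plus an $\varepsilon$ fraction of the optimum in the XOS case.

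- In Section 6 we prove the impossibility results. They include an answer to the question on subadditive valuations: online, constant consistency requires $\Omega(n)$ bits even when the optimal value is supplied, and any linear number of bits suffices.

The gap has a simple cause. An online price depends only on earlier bids, so by the chain rule the agents must share the information in the prediction. An offline price depends on all other bids, so one checksum can be decoded separately for every agent. The difficulty is to respect the budget when the checksum is wrong. Checksums are sensitive to forecast errors, and we prove that such sensitivity is unavoidable for short predictions (Proposition 6.5).

**Related Work.** Random-order procurement was studied by Badanidiyuru et al. (2012) and Amanatidis et al. (2022). Charalampopoulos et al. (2026) show that, without predictions, online mechanisms for XOS valuations lose a factor $\Omega(\log n/(\log\log n)^2)$. Their construction and our Theorem 6.3 both build on Babaioff et al. (2007). For offline XOS and subadditive valuations, see Bei et al. (2017). Our prediction-free prices are a posted-price form of the allocation rule of Anari et al. (2014). Rubinstein and Zhao (2023) calibrate large-market prices on a sample, as we do.

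Counting bits is the viewpoint of advice complexity. Without incentives, logarithmic advice gives near-optimal online knapsack algorithms (Böckenhauer et al., 2014). Mikkelsen (2016) uses information-theoretic direct product arguments to show that sublinear advice does not help in many online problems. Our exact curve applies the rate–distortion method of Shannon (1959) to the minimax-regret pricing problem of Bergemann and Schlag (2008), whose value is $D(0)=1/e$.

Inferring one agent's type from the other reports is the idea behind Crémer and McLean (1988). Modular sums are familiar from hat-guessing puzzles, which Aggarwal et al. (2005) connected to auctions. Vaccari (2026) studies the related question of how little public information supports efficient trade. We also use the consensus rounding of Goldberg and Hartline (2003).

## 2 Preliminaries

An instance consists of agents $N=[n]$, a budget $B>0$, private costs $c_i\in[0,B]$, and a nonzero monotone valuation $v$ with $v(\emptyset)=0$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$. Let
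$$v_i=v(\{i\}),\qquad v_{\max}=\max_i v_i,\qquad \mathrm{OPT}=\max\{v(S):c(S)\le B\},$$
and let $S^*$ be an optimal set. The instance is *$\theta$-large* if $v_{\max}\le\theta\,\mathrm{OPT}$.

A valuation is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is *XOS* if it is a maximum of nonnegative additive functions. In the XOS case we fix for each $S$ a *clause*: a vector $w\ge0$ supported on $S$ with $w(S)=v(S)$ and $w(A)\le v(A)$ for all $A$. Monotone submodular valuations are XOS, and XOS valuations are subadditive. For all these classes, a $\theta$-large instance has $n\ge1/\theta$.

**Mechanism Design.** A deterministic mechanism maps bids $\mathbf b\in[0,B]^n$ to winners and their payments. We require it to be *truthful* (bidding one's cost is dominant), *individually rational* (winners receive at least their bids) and *budget-feasible* (payments total at most $B$). A randomized mechanism is a distribution over such mechanisms. An allocation rule is *monotone* if a winner still wins after lowering her bid. Paying each winner the supremum of her winning bids makes a monotone rule truthful and individually rational (Myerson, 1981).

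An *online* mechanism knows $n$ and $B$. It meets the agents in uniformly random order and fixes each agent's allocation and payment on arrival. Unless stated otherwise, it evaluates $v$ only on agents who have arrived. Our impossibility results hold even if $v$ is known in advance.

**Predictions.** A mechanism with an *$L$-bit prediction* is a family of mechanisms indexed by $\sigma\in\{0,1\}^L$, together with a rule that assigns each instance its *correct* prediction. It is *$\alpha$-consistent* if its expected value is at least $\alpha\,\mathrm{OPT}$ under the correct prediction. It is *$\beta$-robust* if its expected value is at least $\beta\,\mathrm{OPT}$ under every prediction. (Amanatidis et al. use the reciprocal ratios.)

Predictions do not depend on the arrival order or on private coins. If the mechanism has a *public seed*, drawn independently of the instance, then both correct and incorrect predictions may depend on the seed. Among our mechanisms, only that of Section 4 uses one. All impossibility results allow one.

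A pair $(\alpha,\beta)$ is *achievable in large markets* if, for every $\varepsilon>0$, there are $\theta>0$ and a mechanism that is $(\alpha-\varepsilon)$-consistent and $(\beta-\varepsilon)$-robust on $\theta$-large instances.

Throughout, $\delta>0$ is a small constant with $1/\delta$ an integer, and $\Gamma=\{\delta,2\delta,\dots,1/\delta\}$. In Sections 3 and 4, $o(1)$ denotes a quantity that vanishes as $\theta\to0$, uniformly over instances, with the other parameters fixed. The function $\log$, the divergence $\mathrm{KL}$ and the mutual information $I$ are in base two.

## 3 An Optimal Online Mechanism

In this section $v$ is additive. The prediction proposes a price per unit of value for each agent, up to a common scale. The mechanism learns the scale from a sample, and uses the same sample to compare the proposal with a default.

Let $M=\lceil\log_{1+\delta}(n/\delta)\rceil+2$. The *class* of agent $i$ is $\kappa_i=\lfloor\log_{1+\delta}v_i\rfloor \bmod M$. Agents of value zero are ignored. A *table* is a map $g:N\times\mathbb Z_M\to\Gamma\cup\{0\}$, and it assigns agent $i$ the *rate* $g_i=g(i,\kappa_i)$. For a rate vector $f$ and a scale $t>0$, define
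$$A_f(t)=\{i:f_i>0,\ c_i\le tf_iv_i\},\qquad V_f(t)=v(A_f(t)),\qquad P_f(t)=\sum_{i\in A_f(t)}tf_iv_i .$$
The prediction is an index into a fixed list of tables, constructed in Lemma 3.7.

> **Mechanism 1** (online, additive $v$; the prediction names a table $g$)
>
> 1. When agent $i$ arrives, read $g_i$. Draw $q_i$ with density $1/q$ on $[1/e,1]$. Set $h_i=1-q_i$ if $1-q_i\ge\delta$, and $h_i=0$ otherwise.
> 2. Reject a sample consisting of the first $\mathrm{Bin}(n,5\delta)$ agents. Let $\widehat V_f(t)$ and $\widehat P_f(t)$ be the sample's contributions to $V_f(t)$ and $P_f(t)$, divided by $5\delta$.
> 3. Choose $f\in\{g,h\}$ and $t>0$ to maximize $\widehat V_f(t)$ subject to $\widehat P_f(t)\le(1+4\delta)B$.
> 4. Offer each later agent with $f_i>0$ the price $tf_iv_i$, provided the remaining budget covers it.

**Lemma 3.1.** *Mechanism 1 is universally truthful, individually rational and budget-feasible.*

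*Proof.* Each agent is either rejected regardless of her bid or faces a price independent of it. No offer exceeds the remaining budget. ∎

**Theorem 3.2.** *Fix $R\ge0$. For additive valuations and online mechanisms with at most $Rn$ bits of prediction, $(\alpha,\beta)$ is achievable in large markets if and only if*
$$\alpha\le1-D(R)\qquad\text{and}\qquad\beta\le1-1/e .$$

**Corollary 3.3.** *Suppose $v$ is known in advance, and the prediction consists of an optimal set and $Rn$ further bits. The optimal online consistency in large markets is $1-D(R)$, both for monotone submodular and for XOS valuations.*

*Proof.* Run Mechanism 1 on the clause of the predicted set. If the set is correct, this additive instance is $\theta$-large and has the same optimum. The converse is Theorem 6.1(a). ∎

Write $\Lambda=\Lambda(z)=1+(z-1)e^z$. Then $\Lambda(1)=1$ and $\Lambda'(z)=ze^z\ge ez^{e-1}$ for $z\ge1$, with equality at $z=1$. Hence $\Lambda\ge z^e$ and $D(0)=1/e$. The function $D$ is positive and nonincreasing. As a finite-valued supremum of affine functions, it is continuous on $[0,\infty)$. Since $\ln\Lambda\sim z$, we have $D(R)\sim2^{-R}/e$ as $R\to\infty$. Taking $z=5/2$ gives $D(1/4)>0.251$.

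We prove the "if" direction of Theorem 3.2 here and the other direction in Section 6.

### 3.1 A Pricing Game

For $y,q\in[0,1]$, let $d(y,q)=y-q\,\mathbf 1\{q\le y\}$. If an agent has value $1$ and cost $1-y$, this is the surplus the buyer forgoes by offering $1-q$.

**Lemma 3.4.** *For every $z>1$ there are distributions $\mu_z$ and $F_z$ on $(0,1]$ such that, for all $y,q\in[0,1]$,*
$$\mathbb E_{q'\sim\mu_z}\big[\Lambda^{-d(y,q')}\big]\ \ge\ \frac1z\ \ge\ \mathbb E_{Y\sim F_z}\big[\Lambda^{-d(Y,q)}\big].$$

*Proof.* Define $y_0\in(0,1)$ by $\Lambda^{y_0}=z$. The definition of $\Lambda$ gives
$$\int_{y_0}^1\frac{\Lambda^q\ln\Lambda}{\Lambda^q-1}\,dq=\ln\frac{\Lambda-1}{z-1}=z.\tag{1}$$
Let the density of $\mu_z$ on $[y_0,1]$ be this integrand divided by $z$. For $y\ge y_0$, the first expectation equals
$$\Lambda^{-y}\Big(1+\int_{y_0}^y(\Lambda^q-1)\,\mu_z(dq)\Big)=\Lambda^{-y}\Big(1+\frac{\Lambda^y-z}{z}\Big)=\frac1z .$$
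For $y<y_0$, it equals $\Lambda^{-y}\ge1/z$.

Next let $a=(z-1)/z^2$. Let $H$ be the measure on $[y_0,1]$ with tails $H([q,1])=a/(\Lambda^q-1)$, which has an atom at $1$. Put $F_z(dy)=\Lambda^yH(dy)$. By integration by parts and (1), its total mass is $az/(z-1)+az=1$. The second expectation equals
$$H([y_0,1])+(\Lambda^q-1)H([q,1])\le\frac a{z-1}+a=\frac1z .\qquad∎$$

**Lemma 3.5.** *If $Y\sim F_z$ and $q\in[0,1]$ is jointly distributed with $Y$, then $\mathbb E\,d(Y,q)\ge(\log z-I(Y;q))/\log\Lambda$.*

*Proof.* Use the variational inequality $\mathbb E_\nu[\psi]\le\mathrm{KL}(\nu\|F_z)+\log\mathbb E_{F_z}[2^\psi]$. Take $\nu$ to be the law of $Y$ given $q$, and $\psi=-d(\cdot,q)\log\Lambda$. Apply Lemma 3.4 and average over $q$. ∎

**Lemma 3.6.** *For every $R>0$ and $y_1,\dots,y_m\in[0,1]$, there are distributions $\mu,\nu_1,\dots,\nu_m$ on $(0,1]$ with*
$$\sum_j\mathrm{KL}(\nu_j\|\mu)\le Rm\qquad\text{and}\qquad\sum_j\mathbb E_{q\sim\nu_j}\,d(y_j,q)\le D(R)\,m .$$

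*Proof.* Take $\mu=\mu_z$ and $\nu_j(dq)\propto\Lambda^{-d(y_j,q)}\mu_z(dq)$. Let $\bar k(z)$ and $\bar d(z)$ be the average divergence and the average expected loss. Each normalizing constant is at least $1/z$ by Lemma 3.4, so
$$\bar k(z)+\bar d(z)\log\Lambda\le\log z .$$
The function $\bar k$ is continuous and tends to $0$ as $z\downarrow1$. If $\bar k(z)=R$ for some $z$, then $\bar d(z)\le D(R)$. Otherwise $\bar k<R$ everywhere, and for large $z$ we have $\bar d(z)\le\log z/\log\Lambda\le D(R)$. ∎

### 3.2 From the Game to the Mechanism

**Lemma 3.7.** *Fix $R>0$ and let $\theta$ be sufficiently small. For every $n$ there is a list of at most $2^{(R+3\delta)n}$ tables with the following property. For every $\theta$-large additive instance with $n$ agents, some listed table $g$ satisfies, at $t=B/\mathrm{OPT}$,*
$$V_g(t)\ge(1-D(R)-5\delta)\,\mathrm{OPT}\qquad\text{and}\qquad P_g(t)\le(1+3\delta)B .$$

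*Proof.* Fix an instance and rescale it so that $B=\mathrm{OPT}=1$, keeping the original classes. Let $r_i$ be the least element of $\Gamma$ that is at least $c_i/v_i$, or $\infty$ if there is none. Then $i\in A_g(1)$ exactly when $g_i\ge r_i$.

Let $T=\{i\in S^*:v_i\ge\delta/n,\ r_i<\infty\}$. Then $1-2\delta\le v(T)\le1$ and $\sum_{i\in T}r_iv_i\le1+\delta$. By the choice of $M$, members of $T$ in the same class have values within a factor $1+\delta$.

**Step 1: good random rates.** A *plan* consists of distributions on $\Gamma\cup\{0\}$, one $\mu_\kappa$ per class and one $\nu_i$ per agent, such that $\sum_i\mathrm{KL}(\nu_i\|\mu_{\kappa_i})\le Rn$. Let $V$ and $P$ be the expectations of $V_g(1)$ and $P_g(1)$ when the rates $g_i\sim\nu_i$ are independent. Divergence is jointly convex and lower semicontinuous, so the pairs $(V,P)$ of all plans form a compact convex set.

Fix $\lambda>0$ and put $y_i=\max\{0,1-\lambda r_i\}$ for $i\in T$. Apply Lemma 3.6 to the members of $T$ in each class. Give each agent outside $T$ the reference distribution $\mu$ of her class, chosen arbitrarily if the class misses $T$. Convert each draw $q_i$ into the largest $g_i\in\Gamma\cup\{0\}$ with $\lambda g_i\le1-q_i$. This map cannot increase divergence, so we obtain a plan.

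Agent $i$ contributes $v_i(1-\lambda g_i)\mathbf 1\{g_i\ge r_i\}\ge0$ to $V_g(1)-\lambda P_g(1)$. If $i\in T$ and $0<q_i\le y_i$, then $g_i\ge r_i$ and the contribution is at least $v_iq_i$. Therefore
$$V-\lambda P\ \ge\ \sum_{i\in T}v_i\big(y_i-\mathbb E\,d(y_i,q_i)\big)\ \ge\ v(T)-\lambda(1+\delta)-(1+\delta)D(R)\,v(T).$$
Thus for every $\lambda>0$, some plan has $V-\lambda(P-1-\delta)\ge1-D(R)-3\delta$. By the separating hyperplane theorem, a single plan has both $V\ge1-D(R)-3\delta$ and $P\le1+\delta$. Fix this plan.

Call a table *good* if $V_g(1)\ge1-D(R)-4\delta$ and $P_g(1)\le1+2\delta$. Under the plan, both sums have independent terms in $[0,\theta/\delta]$, and their means are bounded since $V\le P/\delta$. By Chebyshev's inequality, the rates are good with probability $1-o(1)$.

**Step 2: a distribution that ignores the instance.** Fix a finite set $\mathcal N$ of distributions on $\Gamma\cup\{0\}$, depending only on $\delta$, such that every distribution $\mu$ has some $\mu'\in\mathcal N$ with $\mu'\ge2^{-\delta}\mu$. Generate a table as follows. For each class $\kappa$, choose $\mu'_\kappa$ uniformly from $\mathcal N$, and draw the entries $g(\cdot,\kappa)$ independently from it.

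With probability at least $|\mathcal N|^{-M}=2^{-o(n)}$, we have $\mu'_\kappa\ge2^{-\delta}\mu_\kappa$ for every $\kappa$. In that case the products $\nu=\bigotimes_i\nu_i$ and $\mu'=\bigotimes_i\mu'_{\kappa_i}$ satisfy, by data processing,
$$(R+\delta)n\ \ge\ \mathrm{KL}(\nu\|\mu')\ \ge\ \nu(\text{good})\log\frac1{\mu'(\text{good})}-1 .$$
So for small $\theta$, the generated table is good with probability at least $2^{-(R+2\delta)n}$.

**Step 3: one list for all instances.** The *pattern* of a rescaled instance records which agents have value zero, and $(\kappa_i,r_i,\lfloor nv_i/\delta^2\rfloor)$ for the others. There are $2^{O(n\log n)}$ patterns. For a fixed table, two instances with the same pattern differ by at most $\delta^2$ in $V_g(1)$ and by at most $\delta$ in $P_g(1)$.

Choose one $\theta$-large representative of each pattern that has one, and generate $\lfloor2^{(R+3\delta)n}\rfloor$ tables independently. A given representative has no good table with probability at most $\exp(-2^{\delta n-1})$. Since $n\ge1/\theta$, a union bound completes the proof. ∎

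**Lemma 3.8.** *With probability $1-o(1)$, the default rates $h$ have a scale $t$ with $V_h(t)\ge(1-1/e-3\delta)\mathrm{OPT}$ and $P_h(t)\le(1+\delta)B$.*

*Proof.* First consider the untruncated rates $f_i=1-q_i$. As $t$ ranges over $(0,\infty)$, the expectation $\mathbb E P_f(t)$ increases continuously from $0$ to $\infty$. Choose $t$ with $\mathbb EP_f(t)=B$. Agent $i$ accepts exactly when $q_i\le y_i:=1-c_i/(tv_i)$. Hence
$$\mathbb EV_f(t)-\frac Bt=\sum_iv_i\,\mathbb E\big[q_i\mathbf 1\{q_i\le y_i\}\big]=\sum_iv_i\max\Big\{0,\,y_i-\frac1e\Big\}\ge\Big(1-\frac1e\Big)\mathrm{OPT}-\frac Bt ,$$
where the last step keeps only the terms of $S^*$.

Conditioning on acceptance makes $f_i$ stochastically larger. Since $\mathbb Ef_i=1/e$, we get $B\ge t\,\mathbb EV_f(t)/e$, so every price is at most $5\theta B$. Since $\Pr[f_i<\delta]\le2\delta$, truncation removes at most a $2\delta$ fraction of the expected value, and it only lowers payments. Chebyshev's inequality gives the claim. ∎

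**Lemma 3.9.** *Fix $g$ and $h$. Suppose some $f\in\{g,h\}$ and $t>0$ satisfy $V_f(t)\ge a\,\mathrm{OPT}$ and $P_f(t)\le(1+3\delta)B$, where $a\ge1/2$. Then Mechanism 1 has expected value at least $(1-5\delta-o(1))\,a\,\mathrm{OPT}$.*

*Proof.* The sample contains each agent independently with probability $5\delta$. For fixed $f$, the sets $A_f(t)$ are prefixes of one ordering of the agents. Let the weights $w$ be either $(v_i)$ or $(f_iv_i)$, so that $w_i\le\theta\,\mathrm{OPT}/\delta$. Let $\widehat w$ be the corresponding sample estimate.

The Hájek–Rényi inequality (1955) states that, for independent centered $X_j$ and positive nondecreasing $s_j$,
$$\Pr\big[\exists m:|X_1+\dots+X_m|\ge\eta s_m\big]\le\eta^{-2}\sum_j\mathrm{Var}(X_j)/s_j^2 .$$
Apply it to the estimation errors along the ordering, with $s_m=\mathrm{OPT}+w_1+\dots+w_m$ and $\eta=\theta^{1/3}$. We have $\mathrm{Var}(X_j)\le w_j^2/\delta$ and $\sum_jw_j/s_j^2\le1/\mathrm{OPT}$, so the bound is at most $\eta/\delta^2$. Thus, with probability $1-o(1)$,
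$$|\widehat w(A)-w(A)|\le\eta\,(w(A)+\mathrm{OPT})$$
for both rate vectors, both choices of weights and all prefixes $A$.

Positive rates are at least $\delta$. So on this event, whenever $V_f(t)$ or $\widehat V_f(t)$ is at least $\mathrm{OPT}/4$, both estimates have relative error $o(1)$. The pair in the hypothesis is therefore admissible in step 3, and the chosen pair has $V\ge(1-o(1))a\,\mathrm{OPT}$ and $P\le(1+4\delta+o(1))B$. The accepting agents outside the sample require payments
$$P-5\delta\widehat P\le(1-5\delta+o(1))(1+4\delta)B<B,$$
so all of them are hired. Their value is $V-5\delta\widehat V=(1-5\delta+o(1))V$. ∎

*Proof of Theorem 3.2, "if" direction.* Lemmas 3.8 and 3.9 give robustness $1-1/e-O(\delta)-o(1)$ for every table. This settles $R=0$, using a list with one table. For $R>0$, use the list of Lemma 3.7 with $R-4\delta$ in place of $R$. An index then takes at most $Rn$ bits, and Lemma 3.9 gives consistency $1-D(R-4\delta)-O(\delta)-o(1)$. Choose $\delta$ small, and then $\theta$ small. ∎

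## 4 An Offline Mechanism Guided by a Checksum

We now let $v$ be XOS and work offline. For $0<\tau\le v(N)$, the *cheapest $\tau$-cover* is the set $S$ that minimizes $b(S)$ subject to $v(S)\ge\tau$. Ties go to the smaller set, and then follow a fixed order.

**Lemma 4.1.** *Fix $\tau$ and $\mathbf b_{-i}$. If $i$ belongs to the cheapest $\tau$-cover, she still does after lowering her bid. The cover is the same for all bids at which it contains her. If $v$ is XOS, the clause of the cover is positive on each of its members.*

*Proof.* The best cover containing $i$ and the best cover avoiding $i$ do not depend on $b_i$. Lowering $b_i$ favors the former. A member of weight zero could be deleted, contrary to the tie-breaking rule. ∎

The mechanism divides the cover into $k$ quantile bands by cost per unit of weight. The prediction is a checksum of the band labels. Each agent's band is decoded from the checksum and the *other* bids, and she is priced at the top of that band. A wrong checksum scrambles the bands. Because the bands have equal weight, scrambling preserves the expected total of the offers.

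Fix $L\ge1$, $K=2^L$ and $2\le k\le K$. List the elements of the field $\mathbb F_K$ as $\varphi_1,\dots,\varphi_K$. The public seed consists of the following independent variables:

- a uniform $\zeta\in(0,1)$;
- for each agent, uniform $\xi_i,u_i\in(0,1)$ and a uniform $a_i\in\mathbb F_K\setminus\{0\}$;
- for each agent, a coin that makes her a *probe* with probability $2\delta$.

Define the cutoffs $x_i(\varphi_j)=(j-u_i)/k$ for $j\le k$, and $x_i(\varphi_j)=e^{-u_i}$ for $j>k$.

> **Mechanism 2** (offline, XOS $v$; prediction $\sigma\in\mathbb F_K$)
>
> 1. Let $\tau(\mathbf b)$ be the optimum for the costs $\mathbf b$, rounded down to the grid $\{(1+\delta)^{j+\zeta}:j\in\mathbb Z\}$. Call $i$ *eligible* if $\tau(0,\mathbf b_{-i})=\tau(B,\mathbf b_{-i})$.
> 2. Let $S$ be the cheapest $\tau(\mathbf b)$-cover, $w$ its clause and $W=v(S)$. The *type* $r_i$ of $i\in S$ is the least $r\in\Gamma$ with $b_i\le rw_iB/W$. Discard agents with no type.
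> 3. If no probe remains in $S$, hire nobody. Otherwise let $\pi$ be the $w$-weighted distribution of their types, and $Q(x)=\min\{r:\pi([0,r])\ge x\}$. Let $U$ be the remaining non-probes in $S$.
> 4. Give $i\in U$ the *rank* $\rho_i=\pi([0,r_i))+\xi_i\,\pi(\{r_i\})$. Her *label* $\ell_i$ is $\varphi_j$ for the least $j\le k$ with $\rho_i<x_i(\varphi_j)$, or $\varphi_1$ if there is none.
> 5. For $i\in U$ and $\Delta\in\mathbb F_K$, define the *charge* $C_i(\Delta)=\frac{w_iB}{W}\,Q(x)\,\mathbf 1\{\rho_i<x\}$, where $x=x_i(\ell_i+\Delta/a_i)$.
> 6. Let $\Delta^*=\sigma-\sum_{j\in U}a_j\ell_j$. Hire each eligible $i\in U$ for whom $C_i(\Delta^*)>0$ and
> $$\max_{\Delta}\sum_{j\in U\setminus\{i\}}C_j(\Delta)+\frac{w_iB}{\delta W}\le B.\tag{2}$$
> Pay each winner the supremum of her winning bids.

The correct prediction is $\sum_{j\in U}a_j\ell_j$, evaluated at the true costs. It is arbitrary if the mechanism stops in step 3.

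**Lemma 4.2.** *For every seed and prediction, Mechanism 2 is truthful, individually rational and budget-feasible.*

*Proof.* Fix $\mathbf b_{-i}$. Eligibility does not depend on $b_i$. If $i$ is eligible, then $\tau$ does not depend on $b_i$ either, because the optimum is monotone in $b_i$. By Lemma 4.1, the bids that place an eligible $i$ in $U$ form a downward-closed set, on which $S$, $\pi$, and the other agents' labels and charges are constant. So are condition (2) and the decoded label
$$\ell_i+\Delta^*/a_i=\Big(\sigma-\sum_{j\in U\setminus\{i\}}a_j\ell_j\Big)\Big/a_i .$$
Agent $i$ thus faces a fixed cutoff $x$. Her rank is nondecreasing in $b_i$, so the allocation is monotone.

If $\rho_i<x$, then $r_i\le Q(x)$. Hence all winning bids of a winner $i$, and therefore her payment, are at most $C_i(\Delta^*)\le w_iB/(\delta W)$. Condition (2) for any one winner now bounds the total payment by $B$. ∎

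**Theorem 4.3.** *For XOS valuations, Mechanism 2, with $L$ bits and a public seed, achieves in large markets the consistency and robustness*
$$\alpha=1-\frac1{2k},\qquad\beta=\frac{k-1}{K-1}\cdot\frac{k-1}{2k}+\frac{K-k}{K-1}\Big(1-\frac1e\Big).$$

**Corollary 4.4.** *In the same setting, $k=K$ gives consistency $1-2^{-L-1}$ and robustness $\frac12-2^{-L-1}$. The choice $k=2^{\lceil L/2\rceil}$ gives consistency $1-O(2^{-L/2})$ and robustness $1-1/e-O(2^{-L/2})$.*

We first analyze an agent whose rank is exactly uniform.

**Lemma 4.5.** *Let $\rho_i$ be uniform on $[0,1]$ and independent of $(u_i,a_i)$. Fix $Q$ and $\Delta$, and put $x=x_i(\ell_i+\Delta/a_i)$. Then $\mathbb E[Q(x)\mathbf 1\{\rho_i<x\}]\le\int_0^1Q$. Moreover, $\Pr[\rho_i<x]$ equals $\alpha$ if $\Delta=0$, and $\beta$ otherwise.*

*Proof.* Given $u_i$, the label $\ell_i$ is uniform on $\varphi_1,\dots,\varphi_k$. If $\Delta=0$, the cutoff $x$ is therefore uniform, and $\mathbb EQ(x)=\int_0^1Q$. Also, $\rho_i<x$ exactly when $\rho_i<1-u_i/k$, which has probability $\alpha$.

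If $\Delta\ne0$, the decoded label is uniform among the $K-1$ labels other than $\ell_i$. We condition on two cases.

**Case 1:** *It is among $\varphi_1,\dots,\varphi_k$.* This has probability $(k-1)/(K-1)$, independently of $(\rho_i,u_i)$. Given $u_i$, the decoded label is uniform on these $k$ labels by symmetry, so $x$ is again uniform. The expected number of $j\le k$ with $\rho_i<x_i(\varphi_j)$ is $k/2$, and the true label accounts for $\alpha$ of it. Hence $\rho_i<x$ has conditional probability $(k/2-\alpha)/(k-1)=(k-1)/(2k)$.

**Case 2:** *It is one of the other $K-k$ labels.* Then $x$ has density $1/x$ on $[1/e,1]$ and is independent of $\rho_i$. So $\rho_i<x$ has conditional probability $1-1/e$, and $Q(x)\mathbf 1\{\rho_i<x\}$ has conditional expectation $\int_{1/e}^1Q$. ∎

*Proof of Theorem 4.3.* By subadditivity, changing one bid changes the optimum by at most $\theta\,\mathrm{OPT}$. So all agents are eligible with probability $1-O(\theta/\delta)$ over $\zeta$. Fix such a $\zeta$. Since $S^*$ is a $\tau$-cover, we have $c(S)\le B$ and $W\ge\mathrm{OPT}/(1+\delta)$. Rescale so that $B=W=1$. Then $w_i\le2\theta$.

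Let $m_r$ be the total weight of type $r$, and let $m=\sum_rm_r$. From $c(S)\le1$ we get
$$m\ge1-\delta\qquad\text{and}\qquad\sum_rr\,m_r\le1+\delta .$$
By Chebyshev's inequality, with probability $1-o(1)$ the probes of each type $r$ have weight $2\delta m_r+o(1)$. Fix such probes. Then $w(U)=(1-2\delta)m+o(1)$ and $\int_0^1Q=\sum_rrm_r/m+o(1)$.

Draw an agent from $U$ with probability proportional to $w$. The law of her type is within total variation distance $o(1)$ of $\pi$, so the law of her rank is within $o(1)$ of uniform. Since $Q\le1/\delta$, Lemma 4.5 gives, for each fixed $\Delta$,
$$\mathbb E\sum_{i\in U}C_i(\Delta)\le(1-2\delta)(1+\delta)+o(1)\le1-\delta+o(1).$$
It also shows that the agents with positive charge have expected weight $\alpha\,w(U)+o(1)$ if $\Delta=0$, and $\beta\,w(U)+o(1)$ otherwise.

These sums have independent terms in $[0,2\theta/\delta]$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ they are within $o(1)$ of their means for all $K$ values of $\Delta$ at once. On this event (2) holds for every agent, so everyone with $C_i(\Delta^*)>0$ is hired, however $\sigma$ was chosen.

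The value of the hired set is at least its weight. It is therefore at least $(\alpha-O(\delta)-o(1))\mathrm{OPT}$ for the correct prediction. Since $\beta\le\alpha$, it is at least $(\beta-O(\delta)-o(1))\mathrm{OPT}$ for every prediction. ∎

## 5 A Deterministic Mechanism for Markets of Any Size

Here the prediction is a fixed function of the instance. It consists of the value $\omega=\mathrm{OPT}$ used by Amanatidis et al. (2025) and a few further bits. A second checksum takes the place of the seed. When the checksums do not match the bids, it confines all offers to one affordable group.

For a cheapest cover $S$, we fix *caps* $m_i\in(0,B]$ and a partition into at most $G$ *groups*, each of total cap at most $B$. Both depend only on $S$, $v$ and $B$.

- For subadditive $v$, take $m_i=B$, singleton groups and $G=n$.
- For XOS $v$, with clause $w$ and $W=v(S)$, take $m_i=\min\{B,\,w_iB/(\delta W)\}$. Start from singletons and merge groups while possible. The caps total at most $B/\delta$, and at most one final group has total cap at most $B/2$. So $G=2/\delta+1$ suffices.

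Let $\gamma_i\in[G]$ be the group of $i$, and let $p$ be the least prime above $G^2+1$.

> **Mechanism 3** (offline, deterministic; prediction $\omega$, $\gamma_0\in[G]$ and $\sigma\in\mathbb Z_p^2$)
>
> 1. If $v_{\max}\ge\omega/2$, hire a fixed most valuable agent at price $B$ and stop.
> 2. Let $S$ be the cheapest $\omega$-cover. If there is none, hire nobody.
> 3. Give $i\in S$ the *level* $\ell_i=\lceil G^2b_i/m_i\rceil$ if $b_i\le m_i$, and $\ell_i=G^2+1$ otherwise.
> 4. The *checksum* is $\sum_{j\in S}\ell_j\,(1,\gamma_j)\bmod p$. The *bill* is the sum of $\ell_jm_j/G^2$ over $j\in S$ with $\gamma_j\ne\gamma_0$ and $\ell_j\le G^2$.
> 5. Hire $i\in S$ if $\gamma_i\ne\gamma_0$ and replacing $\ell_i$ by some $\hat\ell_i\in\{\ell_i,\dots,G^2\}$ makes the checksum equal to $\sigma$ and the bill at most $B$. Pay each winner the supremum of her winning bids.

**Lemma 5.1.** *For every prediction, Mechanism 3 is truthful, individually rational and budget-feasible.*

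*Proof.* Step 1 does not use the bids. In step 5, the first coordinate of $\sigma$ and the other agents' levels determine $\hat\ell_i$. With Lemma 4.1, this shows that the allocation is monotone and that winner $i$ receives at most $\hat\ell_im_i/G^2\le m_i$.

Let $(\Delta_1,\Delta_2)$ be $\sigma$ minus the actual checksum. Every winner satisfies $(\Delta_1,\Delta_2)\equiv(\hat\ell_i-\ell_i)(1,\gamma_i)\pmod p$. Suppose there is a winner. If $\Delta_1=0$, then $\hat\ell_i=\ell_i$ for all winners, so the payments total at most the actual bill, which is at most $B$. If $\Delta_1\ne0$, all winners lie in the group $\Delta_2/\Delta_1$, whose caps total at most $B$. ∎

**Theorem 5.2.** *Let $0<\varepsilon<1/2$. With $\omega=\mathrm{OPT}$ and correct further bits, Mechanism 3 obtains on every instance a value of at least*

- *$(1-\varepsilon)\mathrm{OPT}-\min\{v_{\max},\mathrm{OPT}/2\}$ for XOS valuations, using $O(\log(1/\varepsilon))$ further bits;*
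- *$\mathrm{OPT}-\min\{v_{\max},\mathrm{OPT}/2\}$ for subadditive valuations, using $O(\log n)$ further bits.*

*Proof.* The pair $(\gamma_0,\sigma)$ takes $O(\log(G+1))$ bits. If step 1 applies, both bounds hold. Otherwise $v_{\max}<\mathrm{OPT}/2$, $c(S)\le B$ and $v(S)=\mathrm{OPT}$.

The caps total at most $GB$, so the bill with no group excluded is at most $(1+1/G)B$. Let the correct $\gamma_0$ be the group that contributes most to it, and let the correct $\sigma$ be the true checksum. The remaining bill is at most $(1-1/G)(1+1/G)B\le B$. Hence every member of $S$ outside $\gamma_0$ with $c_i\le m_i$ is hired.

For subadditive $v$, this omits at most one member of $S$. For XOS $v$, an agent above her cap has $c_i>w_iB/(\delta W)$, so these agents have total weight at most $\delta W$. The excluded group is either a singleton, of weight at most $v_{\max}$, or has all caps below $B$ and hence weight at most $\delta W$. Take $1/\delta=\lceil2/\varepsilon\rceil$. ∎

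Mechanism 3 has no robustness guarantee on its own. It gains one, at a proportional loss in consistency, if we run any prediction-free mechanism with a fixed probability.

## 6 Impossibility Results

**Theorem 6.1.** *Let $(\alpha,\beta)$ be achievable in large markets for additive valuations with $L=L(n)$ bits of prediction. The following bounds hold even if the mechanism is also given $v$, the optimal value and an optimal set.*

- *(a) If the mechanism is online and $\limsup L/n\le R$, then $\alpha\le1-D(R)$.*
- *(b) If $L$ is constant, then $\alpha\le1-1/(2^{L+1}+2)$, even offline.*
- *(c) For every $L$, we have $\beta\le1-1/e$, even offline.*

Part (c) is the bound of Anari et al. (2014), and it follows from the same argument as the other two parts. Parts (a) and (c) complete Theorem 3.2.

Let $F$ be a distribution on $[0,1]$. The *random instance for $F$* has
$$v(S)=|S|,\qquad c_i=1-Y_i,\qquad B=n(1-\mathbb EY_1+\delta),$$
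where $Y_1,\dots,Y_n\sim F$ are independent. In this section $o(1)$ refers to $n\to\infty$. For large $n$ we have $B\ge1$, and $c(N)\le B$ with probability $1-o(1)$. On this event the instance is $(1/n)$-large, its optimal value is $n$, and its optimal set is $N$. We always give the mechanism the side information $(n,N)$, which reveals nothing about the $Y_i$.

Let $\Xi$ collect the seed, the private coins and the arrival order. Given $\Xi$, the prediction $\sigma$ and the other bids, truthfulness implies that all winning bids of $i$ receive the same payment $p_i$. Put $p_i=0$ if she has no winning bid, and let $q_i=\max\{0,1-p_i\}$.

**Lemma 6.2.** *However $\sigma$ is generated, the hired set $A$ satisfies $\mathbb E|A|\le(1+\delta)n-\sum_i\mathbb E\,d(Y_i,q_i)$.*

*Proof.* A winner has $p_i\ge c_i$, so $1-p_i\le q_i\mathbf 1\{q_i\le Y_i\}$. The right side is nonnegative for every agent. Budget feasibility gives
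$$|A|\le B+\sum_{i\in A}(1-p_i)\le B+\sum_{i\in N}\big(Y_i-d(Y_i,q_i)\big).$$
Take expectations. ∎

*Proof of Theorem 6.1.* A guarantee of a given fraction of the optimum on large instances forces $\mathbb E|A|/n$ to be at least that fraction, less $o(1)$. Since $\delta$ is arbitrary, it suffices to bound the average of $\mathbb E\,d(Y_i,q_i)$ from below.

(a) Take $F=F_z$, and let $\sigma$ be the correct prediction. Write $Y_{\prec i}$ for the variables of the agents who arrive before $i$. Since the mechanism is online, $q_i$ is a function of $(\Xi,\sigma,Y_{\prec i})$. Independence and the chain rule give
$$\sum_iI(Y_i;q_i)\le\sum_iI(Y_i;\sigma\mid Y_{\prec i},\Xi)=I(Y_1,\dots,Y_n;\sigma\mid\Xi)\le L .$$
By Lemma 3.5, the average loss is at least $(\log z-L/n)/\log\Lambda$. Let $n\to\infty$ and take the supremum over $z$.

(b) Take $F$ uniform, and condition on $\Xi$ and $Y_{-i}$. Then $q_i$ is one of $K=2^L$ fixed numbers, although the choice may depend on $Y_i$. These numbers split $[0,1]$ into intervals of lengths $s_0,\dots,s_K$. The loss is at least the distance from $Y_i$ to the left end of its interval. Its expectation is therefore at least $\sum_js_j^2/2\ge1/(2K+2)$.

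(c) Take $F=F_z$ and a constant prediction. Then $q_i$ is independent of $Y_i$. Apply Lemma 3.5 and let $z\downarrow1$. ∎

We next determine how long a prediction must be for a constant online guarantee beyond submodular valuations.

**Theorem 6.3.**

- *(a) Let $k\ge2$ be an integer and $n\ge2(L+1)k^{2k+1}$. An online mechanism with an $L$-bit prediction is at most $(10/k)$-consistent on $(1/k)$-large XOS instances with $n$ agents, even if it knows $v$ and the optimal value.*
- *(b) For every $m\in[n]$, there is an online mechanism with $3m+\lceil\log n\rceil$ bits that is $1/(3\lceil n/m\rceil)$-consistent on all subadditive instances.*

*Hence, for XOS and for subadditive valuations, constant consistency is possible online if and only if $L=\Omega(n)$.*

*Proof.* (a) Form $G=2(L+1)$ blocks, each consisting of $k^{2k}$ disjoint teams of $k$ agents. Any remaining agents have no value and cost $B$. Let $v(S)$ be the sum, over blocks, of the largest intersection of $S$ with a team of that block. This valuation is XOS. Set $B=kG/2$. Independently, each team member is *cheap*, with cost $1$, with probability $k^{-2}$, and has cost $B$ otherwise.

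Each block contains an entirely cheap team with probability at least $1-1/e>1/2$. So with probability at least $1/2$, at least $G/2$ blocks do. In that case $\mathrm{OPT}=B$ and the instance is $(1/k)$-large. We always announce $B$ as the optimal value. An $\alpha$-consistent mechanism then has expected value at least $\alpha kG/4$.

Fix $\Xi$, and run the mechanism with a *fixed* string $\sigma$. A team becomes *open* when one of its cheap members is hired. At most $B$ teams open, so at most $k^2G/2$ agents arrive to a team that is already open. Let $X_\sigma$ count the cheap agents among them. Each such agent is cheap with probability $k^{-2}$ given the past, so
$$\mathbb E\,2^{X_\sigma}\le(1+k^{-2})^{k^2G/2}\le2^G .$$
Summing over the $2^L$ strings and applying Jensen's inequality gives $\mathbb E\max_\sigma X_\sigma\le G+L$.

If only cheap agents are hired, the value is at most $G+X_\sigma$. An agent of cost $B$ can only be hired alone, for a value of at most $1$. Under any prediction rule, the expected value is thus at most $2G+L\le5G/2$. Hence $\alpha\le10/k$.

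(b) Split $N$ into $\lceil n/m\rceil$ fixed parts of size at most $m$. The members of $S^*$ in one part can be split into three sets, each a singleton or of cost at most $B/2$: a longest prefix of cost at most $B/2$, the next agent, and the rest. By subadditivity, one of the resulting sets $T$ has value at least $\mathrm{OPT}/(3\lceil n/m\rceil)$.

Round the costs in $T$ up to positive multiples of $B/(2m)$. Their total remains at most $B$. The prediction names the part and this price vector, with zero meaning no offer. There are $\binom{3m}{m}\le8^m$ such vectors with total at most $B$. The mechanism posts the named prices, and hires nobody if the string is not a valid name. ∎

Theorem 5.2 gives consistency $1/2$ for subadditive valuations in markets of any size. The two-agent argument of Amanatidis et al. (2025) shows that this cannot be improved. It also explains why the bounds of Sections 3 and 4 need large markets.

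**Proposition 6.4.** *No mechanism that receives the optimal value, an optimal set and a bounded number of further bits is more than $1/2$-consistent on all additive instances with two agents.*

*Proof.* Give both agents value $1$. Amanatidis et al. (2025, Section 6) prove that a deterministic, truthful, individually rational and budget-feasible mechanism hires both agents on at most one cost profile of the form $(c,B-c)$. Draw $c$ uniformly from $[0,B]$. The optimal value and set are constant. For each $\Xi$ there are finitely many deterministic mechanisms, one per string, so almost surely none of them hires both agents. ∎

Finally, short offline predictions lose their advantage when they are computed from a noisy forecast.

**Proposition 6.5.** *Fix $\eta\in(0,1)$ and $z>1$. In the random instance for $F_z$, obtain a forecast $Y'$ by resampling each $Y_i$ independently with probability $\eta$. If the $L$-bit prediction depends on the costs only through $Y'$, then every offline mechanism satisfies*
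$$\frac{\mathbb E|A|}{n}\le1+\delta-\frac{\log z-L/(\eta n)}{\log\Lambda}.$$
*For $L=o(n)$, this bound is arbitrarily close to $1-1/e$ for suitable $z$ and $\delta$ and large $n$.*

*Proof.* The law of $(Y,Y')$ is symmetric, so we may generate $Y'$ first. Draw independent uniform times $t_j\in[0,1]$. Set $Y_j=Y'_j$ if $t_j\le1-\eta$, and resample $Y_j$ otherwise. Define
$$f_i(t)=I\big(Y'_i;\ \sigma,(Y'_j)_{j\ne i,\ t_j\le t}\ \big|\ \Xi,(t_j)_{j\ne i}\big).$$
Each $f_i$ is nondecreasing. The chain rule, applied in the order of the times, gives $\sum_i\int_0^1f_i(t)\,dt\le L$. Data processing gives $I(Y_i;q_i)\le f_i(1-\eta)$. Hence $\sum_iI(Y_i;q_i)\le L/\eta$, and Lemmas 3.5 and 6.2 finish the proof. ∎

## 7 Conclusions

In large additive markets, reducing the loss from truthfulness to $\varepsilon$ takes about $\log(1/\varepsilon)$ bits per agent online. Offline, with a public seed, it takes about $\log(1/\varepsilon)$ bits in total. For subadditive valuations, even a constant online guarantee needs a prediction of linear length.

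Our exact frontier concerns additive valuations in large markets. We have not determined the frontier for submodular valuations when only the optimal value is predicted, nor the frontier in markets of arbitrary size. Mechanism 1 uses an exponentially long list, and Mechanisms 2 and 3 compute exact optima, so efficient versions also remain open. A further question is the best offline consistency as a joint function of prediction length and forecast noise, for which Proposition 6.5 gives one bound.

## References

- G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica and M. Sudan. Derandomization of auctions. *STOC*, 2005.
- G. Amanatidis, P. Kleer and G. Schäfer. Budget-feasible mechanism design for non-monotone submodular objectives: Offline and online. *Mathematics of Operations Research*, 2022.
- G. Amanatidis, E. Markakis, C. Santorinaios, G. Schäfer, P. Tsamopoulos and A. Tsikiridis. Online budget-feasible mechanism design with predictions. arXiv:2505.24624, 2025.
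- N. Anari, G. Goel and A. Nikzad. Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets. *FOCS*, 2014.
- M. Babaioff, N. Immorlica and R. Kleinberg. Matroids, secretary problems, and online mechanisms. *SODA*, 2007.
- A. Badanidiyuru, R. Kleinberg and Y. Singer. Learning on a budget: Posted price mechanisms for online procurement. *EC*, 2012.
- X. Bei, N. Chen, N. Gravin and P. Lu. Worst-case mechanism design via Bayesian analysis. *SIAM Journal on Computing*, 2017.
- D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association*, 2008.
- H.-J. Böckenhauer, D. Komm, R. Královič and P. Rossmanith. The online knapsack problem: Advice and randomization. *Theoretical Computer Science*, 2014.
- A. Charalampopoulos, D. Fotakis and T. Tolias. Repeated Descent: A framework for online budget-feasible auctions. arXiv:2606.01142, 2026.
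- N. Chen, N. Gravin and P. Lu. On the approximability of budget feasible mechanisms. *SODA*, 2011.
- J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 1988.
- A. Goldberg and J. Hartline. Competitiveness via consensus. *SODA*, 2003.
- N. Gravin, Y. Jin, P. Lu and C. Zhang. Optimal budget-feasible mechanisms for additive valuations. *ACM Transactions on Economics and Computation*, 2020.
- J. Hájek and A. Rényi. Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1955.
- J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. *ICALP*, 2016.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- A. Rubinstein and J. Zhao. Beyond worst-case budget-feasible mechanism design. *ITCS*, 2023.
- C. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 1959.
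- Y. Singer. Budget feasible mechanisms. *FOCS*, 2010.
- F. Vaccari. Market tallies: Minimal information for efficient trade. arXiv:2607.19140, 2026.
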